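# Trading Adjoint Runs for Small Ensembles: Dimension-Free Complexity Bounds for Variational Data Assimilation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ensemble methods are meant to replace the adjoint model in variational data assimilation, using far fewer members than there are unknowns. We study the cost of this replacement for nonconvex problems. The gradient of the data misfit is assumed Lipschitz continuous with respect to an unknown seminorm whose mean square under the prior is at most $\kappa^2$, with $\kappa\ge1$. The task is to come within $\epsilon$, in that seminorm, of an $\epsilon$-stationary point. Let $D=\Delta/\epsilon^2\ge1$, where $\Delta$ bounds the initial cost. We give a method that uses at most $A\le D$ adjoint runs and $O(\kappa^2D^2/(A+\sqrt D))$ forward runs in any dimension, even with one ensemble member. We prove that no randomized algorithm improves on this order when $D$ is large, $A$ is at most a small multiple of $D$, and $\kappa$ and the dimension are large enough. For $A=0$ it suffices that $\kappa$ exceed a constant times any fixed positive power of $D$, and the optimal cost is then of order $\kappa^2\Delta^{3/2}\epsilon^{-3}$. In contrast, adjoint-free methods that decrease the cost function need, in the worst case, a number of runs proportional to the dimension.

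**Key words.** nonlinear least squares, variational data assimilation, small ensembles, random models, adjoint-free methods, oracle complexity, lower bounds

## 1. Introduction

Variational data assimilation (3DVAR and 4DVAR) estimates the state of a system by solving a regularized nonlinear least squares problem in a very large number $n$ of unknowns. The gradient requires an adjoint model, which is expensive to develop and to run. Ensemble methods use randomly perturbed forward runs instead. One would like to know whether ensembles much smaller than $n$ can solve the nonlinear problem, and how many forward runs an adjoint run is worth.

Bergou, Gratton, and Vicente [4] approached these questions through a Levenberg–Marquardt method with probabilistic gradient models. Their ensemble analysis needs an invertible sample covariance, and they leave the theory for small ensembles open [4, section 7.6]. They also propose to call an expensive exact gradient only with some probability [4, section 6.2], without quantifying the gain.

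We treat both questions together, under a dimension-free smoothness condition with constant $\kappa$ (Assumption 2.1). We first observe that globalization by descent is itself an obstacle. A small ensemble produces sampling noise that is harmless in each observable but inflates the background term of the cost, so an adjoint-free descent method needs $\Omega(n)$ runs in the worst case. If this noise is tolerated, the dimension disappears from the complexity. With $A\le D$ adjoint runs,

$$
O\left(\frac{\kappa^2D^2}{A+\sqrt D}\right),\qquad D=\frac{\Delta}{\epsilon^2},
$$

forward runs suffice to approximate an $\epsilon$-stationary point in every fixed linear observable. We prove a matching lower bound in high dimension, under the restrictions on $\kappa$, $A$, and $D$ given in Theorem 2.1. In that range, losing the adjoint raises the exponent of $1/\epsilon$ from two to exactly three, and $O(\sqrt D)$ adjoint runs save only a constant factor.

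Several earlier results are close to ours. Complexity bounds for stochastic Levenberg–Marquardt methods appear in [3], where model accuracy in data assimilation is obtained from large ensembles. Small ensembles or random subspaces are shown to converge in [7, 11, 12], at a cost that grows with $n$. Liu, Reich, and Tong [12] also show that order $n$ queries are needed to recover the minimizer itself. Dimension-free error bounds for individual ensemble Kalman updates are given in [1].

In zeroth-order optimization, $n$ can be replaced by the trace of the Hessian [17], and Peng, Tang, and Jia [14] determine the optimal cost under such a bound. Here the background term makes that trace of order $n$. Xia and Yuan [16] prove an $\Omega(n\epsilon^{-2})$ bound for general smooth functions. The exponent three is known from stochastic optimization [2], where the lower bound comes from noise in the oracle. Our oracles are exact.

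Our algorithm adapts the table of past gradients from dual-free stochastic dual coordinate ascent [15] and the momentum form of variance reduction [8], although the tabulated gradients are never computed. The lower bound reveals hidden directions in stages, as in [6, 16]. It uses a penalty of Motzkin–Straus type [13] and a long valley whose surroundings slope backward, as in [10]. To these we add a gate that conceals the next direction from every query carrying too much sampling noise.

Section 2 states the problem and the main theorem. The method is described in section 3 and analyzed in section 4. The lower bound is proved in section 5, and conclusions are drawn in section 6. Three technical lemmas are proved in the appendix. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_p$ for the $\ell_p$-norm, and $x_+=\max\{x,0\}$. The letters $c,C$ denote positive constants that may change from line to line.

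## 2. The problem and the main result

### 2.1. 4DVAR in control variables

Let $x_b$ be the background, $\mathcal M_i$ and $\mathcal H_i$ the model and observation operators, $y_i$ the observations, and $B,Q_i,R_i$ the error covariances. A control vector $v=[v_{(0)};v_{(1)};\dots]\in\mathbb R^n$ defines the trajectory

$$
x_0=x_b+B^{1/2}v_{(0)},\qquad x_i=\mathcal M_i(x_{i-1})+Q_i^{1/2}v_{(i)}.
$$

If $G(v)$ collects the residuals $R_i^{-1/2}(\mathcal H_i(x_i)-y_i)$, the weak constraint 4DVAR problem becomes

$$
\min_{v\in\mathbb R^n} f(v)=\tfrac12\|v\|^2+\phi(v),\qquad \phi(v)=\tfrac12\|G(v)\|^2. \tag{1}
$$

In these variables the prior, from which ensembles are drawn, is $N(0,I)$.

We treat $G$ as a continuously differentiable black box. A *forward run* at $(v,w)$ returns $G(v)$ and $G'(v)w$. An *adjoint run* at $v$ returns $G(v)$ and $\nabla\phi(v)$. Our algorithm never uses $G'(v)w$; it is allowed only to strengthen the lower bounds.

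**Assumption 2.1.** One has $\phi(0)\le\Delta$ with $\Delta>0$, and there is a seminorm $|\cdot|_X$ on $\mathbb R^n$ such that, with $\xi\sim N(0,I)$,

$$
\|\nabla\phi(v)-\nabla\phi(v')\|\le |v-v'|_X\quad\text{for all }v,v',\qquad E|\xi|_X^2\le\kappa^2 .
$$

Algorithms know $\kappa$ and $\Delta$ but not the seminorm, so the directions to which the misfit is sensitive are unknown. For affine $G$ one may take $\kappa$ to be the Frobenius norm of $G'^\top G'$. If $\phi(v)=\Phi(x_b+B^{1/2}v)$ and $\nabla\Phi$ is $\nu_0$-Lipschitz, one may take $\kappa^2=\nu_0^2\|B\|\operatorname{tr}B$.

For any seminorm $|\cdot|_*$, put $\kappa_*^2=E|\xi|_*^2$. Every linear functional $u^\top v$ dominated by $|v|_*$ satisfies $\|u\|^2=E(u^\top\xi)^2\le\kappa_*^2$. Hence

$$
|v|_*\le\kappa_*\|v\|. \tag{2}
$$

In particular, $\nabla\phi$ has a Euclidean Lipschitz constant $\nu\le\kappa$.

**Definition 2.1.** A vector $\hat v$ is an *$\epsilon$-solution* if there is $\bar v$ with $\|\nabla f(\bar v)\|\le\epsilon$ and $|\hat v-\bar v|_X\le\epsilon$.

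### 2.2. The tradeoff between forward and adjoint runs

**Theorem 2.1.** *Let $\kappa\ge1$ and $D=\Delta/\epsilon^2\ge1$. Let $A\in[0,D]$ be an integer and put $H=A+\sqrt D$.*

(i) *For every $n$ there is an algorithm which, on every problem satisfying Assumption 2.1, returns an $\epsilon$-solution with probability at least $3/4$. It uses at most $A$ adjoint runs and $C\kappa^2D^2/H$ evaluations of $G$, where $C$ is absolute.*

(ii) *For every $p\ge2$ there are $c_p,C_p>0$ with the following property. Suppose that*

$$
D\ge C_p,\qquad A\le c_pD,\qquad \kappa\ge C_p\frac{H^{2+1/p}}{D},\qquad n\ge C_p\kappa^2H^3 . \tag{3}
$$

*Consider any randomized algorithm using at most $A$ adjoint runs and $c_p\kappa^2D^2/H$ forward runs. On some problem satisfying Assumption 2.1, it returns an $\epsilon$-solution with probability at most $1/4$.*

For $A=0$, the condition on $\kappa$ reads $\kappa\ge C_pD^{1/(2p)}$. Since $p$ is arbitrary, no dimension-free bound for adjoint-free methods on this class can have a smaller exponent than three in $1/\epsilon$, whatever its polynomial dependence on $\kappa$.

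### 2.3. Why descent must be given up

**Proposition 2.1.** *Consider the problems $G(v)=u^\top v-2$ with $\|u\|=1$ and $|v|_X=|u^\top v|$, for which $\kappa=1$ and $\Delta=2$. For any algorithm using $K$ forward runs and no adjoint run, there is $u$ such that*

$$
\Pr\big(\hat v\text{ is a }\tfrac14\text{-solution and } f(\hat v)\le f(0)\big)\le 16(2K+1)/n .
$$

*Proof.* The function $f$ is $1$-strongly convex with minimizer $u$. The event therefore implies $u^\top\hat v\ge1/2$ and $\|\hat v\|\le2$.

Let $u$ be uniform on the sphere. The algorithm sees at most $2K$ adaptive linear measurements of $u$. Orthonormalize their directions in order, followed by $\hat v$. By rotational invariance, the successive coordinates of $u$ have the same joint law as in a fixed basis. Thus the squared norm of the projection of $u$ onto this span has mean at most $(2K+1)/n$. On the event it is at least $1/16$. Markov's inequality and averaging over $u$ finish the proof. ∎

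Hence no adjoint-free method that starts from the background and accepts only decreasing steps, as the framework of [4] does, can have dimension-free complexity.

## 3. A small-ensemble method with occasional adjoint runs

The method keeps $P$ past iterates in slots $v^{[1]},\dots,v^{[P]}$. We use the difference quotient

$$
\partial_\tau(v,\xi)=\frac{\phi(v+\tau\xi)-\phi(v)}{\tau},
$$

with the convention that it is zero when its first argument is an empty slot.

**Algorithm 3.1 (small-ensemble method with stored iterates).**

**Initialization.** Choose integers $N,P,T\ge1$ and constants $\Theta\in[1,\sqrt T]$ and $\tau>0$. Set $\eta=1/P$, $\beta=\eta/\Theta$, $J=PT$, and $v_0=\tilde g_{-1}=0$. All slots are empty.

**For** $j=0,\dots,J-1$

1. If $\Theta<\sqrt T$, then with probability $\beta$ make an adjoint run and set $\tilde g_j=\nabla\phi(v_j)$. In all other cases set $\tilde g_j=\tilde g_{j-1}$.
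2. Draw independently $i_0,i_1,\dots,i_N$ uniform in $\{1,\dots,P\}$ and $\xi_1,\dots,\xi_N\sim N(0,I)$. For $k=1,\dots,N$, compute
$$
\pi_k=\eta\big[\partial_\tau(v_j,\xi_k)-\partial_\tau(v^{[i_0]},\xi_k)\big]+\beta\big[\partial_\tau(v^{[i_k]},\xi_k)-\tilde g_j^\top\xi_k\big].
$$
3. Set $v_{j+1}=v_j-\beta(v_j+\tilde g_j)-\frac1N\sum_k\pi_k\xi_k$, and store $v_j$ in slot $i_0$.

**Output** $\hat v=v_{\hat\jmath}$, with $\hat\jmath$ drawn independently and uniformly from $\{0,\dots,J-1\}$.

An iteration takes at most $3N+1$ evaluations of $G$, which can be made in parallel. For $\Theta=\sqrt T$ no adjoint is used.

The iterates follow a sequence that the algorithm does not compute. At the start of iteration $j$, let $b_i=\nabla\phi(v^{[i]})$, with $b_i=0$ for an empty slot. Define

$$
\bar v_j=-\frac1P\sum_{i=1}^Pb_i,\qquad d_j=\nabla\phi(v_j)-b_{i_0},\qquad \zeta_j=v_j-\bar v_j .
$$

Then $\bar v_0=0$ and $\bar v_{j+1}=\bar v_j-\eta d_j$. When $\zeta_j=0$, the mean of this step is $-\nabla f(\bar v_j)/P$. This is the Levenberg–Marquardt step with squared regularization parameter $P-1$ and a Jacobian model that retains only the background term. There is no acceptance test and no Kalman gain.

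## 4. Global convergence and complexity

We start with a bound on accumulated sampling noise that holds in any seminorm. It is proved in the appendix.

**Lemma 4.1.** *Let $(\mathcal F_l)$ be a filtration, and let $c_l,\xi_l$ be finitely many $\mathcal F_l$-measurable vectors. Suppose that $E\|c_l\|^2<\infty$ and that $\xi_l\sim N(0,I)$ is independent of $(\mathcal F_{l-1},c_l)$. Then, for every seminorm,*

$$
E\Big|\sum_l\big(\xi_l\xi_l^\top c_l-E(c_l\mid\mathcal F_{l-1})\big)\Big|_*^2\le100\,\kappa_*^2\sum_lE\|c_l\|^2 .
$$

In the rest of this section Assumption 2.1 holds, and sums over $j$ run from $0$ to $J-1$. All moments below are finite because $\nabla\phi$ is Lipschitz continuous. Put

$$
r_j=\bar v_j+\nabla\phi(v_j),\qquad V_j=\frac1P\sum_i\|b_i+\bar v_j\|^2,\qquad \Delta'=\Delta+\frac\eta2\sum_jE|\zeta_j|_X^2 .
$$

Let $E_j$ denote expectation conditional on the state at the start of iteration $j$. Since $d_j=r_j-(b_{i_0}+\bar v_j)$,

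$$
E_jd_j=r_j,\qquad q_j:=E\|d_j\|^2=E\|r_j\|^2+EV_j. \tag{4}
$$

**Lemma 4.2.** *If $P\ge4(1+\nu)$, then*

$$
\sum_jE\|\nabla f(\bar v_j)\|^2\le2P\Delta',\qquad \sum_jq_j\le8P\Delta',\qquad \max_jE\|\bar v_j\|^2\le2\Delta' .
$$

*Proof.* One has $\|r_j-\nabla f(\bar v_j)\|\le|\zeta_j|_X$, and therefore

$$
2\nabla f(\bar v_j)^\top r_j\ge\|\nabla f(\bar v_j)\|^2+\|r_j\|^2-|\zeta_j|_X^2 .
$$

The gradient of $f$ is $(1+\nu)$-Lipschitz and $(1+\nu)\eta\le1/4$. Thus

$$
E_jf(\bar v_{j+1})\le f(\bar v_j)-\eta\nabla f(\bar v_j)^\top r_j+\tfrac\eta8(\|r_j\|^2+V_j).
$$

The variance $V_{j+1}$ of the updated vectors $b_i$ is at most their mean squared distance from $-\bar v_j$. Hence $E_jV_{j+1}\le(1-\eta)V_j+\eta\|r_j\|^2$. For $\Lambda_j=f(\bar v_j)+V_j/4$, these three inequalities give

$$
E_j\Lambda_{j+1}\le\Lambda_j-\tfrac\eta2\|\nabla f(\bar v_j)\|^2-\tfrac\eta8(\|r_j\|^2+V_j)+\tfrac\eta2|\zeta_j|_X^2 .
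$$

Take expectations and sum, using $\Lambda_0\le\Delta$ and $\Lambda_j\ge\|\bar v_j\|^2/2$. ∎

The next lemma is the only place where the adjoint runs matter.

**Lemma 4.3.** *If $P\ge4(1+\nu)$ and $Y_j=E\|\bar v_j+\tilde g_j\|^2$, then $\sum_jY_j\le48\,\Theta^2P\Delta'$.*

*Proof.* If $\Theta=\sqrt T$, then $\tilde g_j=0$, and Lemma 4.2 gives $\sum_jY_j\le2PT\Delta'$.

Otherwise set $Y_{-1}=q_{-1}=0$. Step 1, (4), and Young's inequality give

$$
\begin{aligned}
Y_j&\le\beta q_j+(1-\beta)\big[(1+\beta/2)Y_{j-1}+(1+2/\beta)\eta^2q_{j-1}\big]\\
&\le\beta q_j+(1-\beta/2)Y_{j-1}+(2\eta^2/\beta)q_{j-1}.
\end{aligned}
$$

Summation yields $\sum_jY_j\le(2+4\Theta^2)\sum_jq_j$, and Lemma 4.2 applies. ∎

**Theorem 4.1.** *Let Assumption 2.1 hold, and suppose that*

$$
P\ge4(1+\nu),\qquad NP\ge10^5\kappa^2\Theta,\qquad \tau\le\frac{\sqrt\Delta}{12\,T\kappa^2n^{3/2}} . \tag{5}
$$

*Then the output $\hat v$ of Algorithm 3.1 and $\bar v=\bar v_{\hat\jmath}$ satisfy, for every fixed seminorm $|\cdot|_*$,*

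$$
E\|\nabla f(\bar v)\|^2\le\frac{4\Delta}T,\qquad E|\hat v-\bar v|_*^2\le\frac{2\Delta}{T}\,\frac{\kappa_*^2}{\kappa^2}. \tag{6}
$$

*Proof.* For member $k$ of iteration $j$, let $c_{jk}=\eta d_j+\beta(b_{i_k}-\tilde g_j)$. Conditional on the past, on $\tilde g_j$ and $i_0$, and on the preceding members, its mean is

$$
\bar c_j=\eta d_j-\beta(\bar v_j+\tilde g_j).
$$

Step 3 can therefore be written as

$$
\zeta_{j+1}=(1-\beta)\zeta_j-\frac1N\sum_k(\xi_k\xi_k^\top c_{jk}-\bar c_j)-\frac1N\sum_k(\pi_k-\xi_k^\top c_{jk})\xi_k .
$$

Since $\zeta_0=0$, we may split $\zeta_j=\zeta_j'+\zeta_j''$ into the accumulated contributions of the two sums.

By (4) and $\beta\le\eta$,

$$
E\|c_{jk}\|^2\le2\eta^2q_j+2\beta^2(EV_j+Y_j)\le4\eta^2q_j+2\beta^2Y_j .
$$

Lemmas 4.2 and 4.3 then give $\sum_jE\|c_{jk}\|^2\le128\,\eta\Delta'$. Apply Lemma 4.1 to each $\zeta_j'$, absorbing the weights $(1-\beta)^{j-1-l}/N$ into $c_{lk}$. Summing the geometric weights yields

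$$
\sum_jE|\zeta_j'|_*^2\le\frac{100\kappa_*^2}{N\beta}\,128\,\eta\Delta'=\frac{12800\,\kappa_*^2\Theta\Delta'}{N}.
$$

Each difference quotient has error at most $\tau\kappa\|\xi_k\|^2/2$. Hence $|\pi_k-\xi_k^\top c_{jk}|\le\frac32\eta\tau\kappa\|\xi_k\|^2$. From $E\|\xi_k\|^6\le15n^3$ and the triangle inequality,

$$
(E\|\zeta_j''\|^2)^{1/2}\le6\,\Theta\tau\kappa n^{3/2}.
$$

Using (2), (5), and $\Theta^2\le T$, we conclude that

$$
\sum_jE|\zeta_j|_*^2\le\frac{25600\,\kappa_*^2\Theta\Delta'}N+72\,PT\kappa_*^2\Theta^2\tau^2\kappa^2n^3\le\frac{\kappa_*^2}{\kappa^2}P\Delta'. \tag{7}
$$

For the seminorm $|\cdot|_X$, this gives $\Delta'\le\Delta+\Delta'/2$, that is, $\Delta'\le2\Delta$. Dividing (7) and the first bound of Lemma 4.2 by $J=PT$ proves (6). ∎

*Proof of Theorem* 2.1(i). Take $T=\lceil60D\rceil$ and $\Theta=\min\{\sqrt T,10T/A\}$, with $\Theta=\sqrt T$ if $A=0$. Then $1\le\Theta\le CD/H$. Choose any ensemble size with

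$$
1\le N\le\frac{10^5\kappa^2\Theta}{4(1+\nu)}. \tag{8}
$$

The value $N=1$ always qualifies. Let $P=\lceil10^5\kappa^2\Theta/N\rceil$, and take $\tau$ as in (5). The number of evaluations of $G$ is at most $(3N+1)PT\le C\kappa^2D^2/H$.

By (6) and Markov's inequality, $\hat v$ fails to be an $\epsilon$-solution with probability at most $6D/T\le1/10$. The expected number of adjoint runs is at most $A/10$. Stopping before an $(A+1)$st one therefore adds at most $1/10$ to the failure probability. ∎

With these parameters, (6) also controls every fixed linear observable $u^\top v$. The root mean square of $u^\top(\hat v-\bar v)$ is at most $\epsilon/\kappa$ times the prior standard deviation $\|u\|$.

Almost sure convergence requires no knowledge of the constants.

**Corollary 4.1.** *Let Assumption 2.1 hold and fix any $N\ge1$. Let $\hat v^{(l)}$ be the output of Algorithm 3.1 with $P=T=4^l$, $\Theta=2^l$, and $\tau=8^{-l}$. No adjoint is used, and $\nabla f(\hat v^{(l)})\to0$ almost surely.*

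*Proof.* Conditions (5) hold for large $l$. By (6) with the Euclidean norm and the Lipschitz continuity of $\nabla f$, one has $\sum_lE\|\nabla f(\hat v^{(l)})\|^2<\infty$. ∎

## 5. A matching lower bound

The hard problem has a valley that passes through a chain of hidden directions. Each direction is switched on with amplitude of order one, and most are later switched off. This lets the valley be long while the background term stays small. The next direction is visible only from points that have a substantial component along the current one and carry little sampling noise.

In this section $p\ge2$ is fixed, $p'=p/(p-1)$, and constants may depend on $p$ only.

### 5.1. A long valley

Let $M\ge4$ and $L\ge1$ be integers, and split $\mathbb R^m$, $m=LM$, into $L$ consecutive blocks of length $M$. The first index of a block is called a *head*. Let

$$
\mathcal C=\{y\in\mathbb R^M:y\ge0,\ \|y\|\le1\}.
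$$

For $y\in\mathcal C$, write $s=\sum_iy_i$, $\rho=\|y\|^2$, and $y_0=y_{M+1}=0$. Given small constants $\mu$ and $\delta_0$, put $\delta=\delta_0/M$ and $a=\mu/40$, and define

$$
\begin{aligned}
\Pi(y)&=\int_0^s\max\{x,\mu\}\,dx-\frac\rho2-\sum_iy_iy_{i+1},\\
F(y,\alpha)&=\frac\rho4-\rho^2-\frac\alpha2(1-\rho)y_1,\\
S(y)&=\sum_i i\,y_i^2+\frac12\sum_iy_iy_{i+1}(y_i^2-y_{i+1}^2).
\end{aligned}
$$

Here $\Pi$ penalizes mass on nonadjacent coordinates, $F$ creates the valley and its entrance, and $S$ measures progress along it. For $y=(y^1,\dots,y^L)\in\mathcal C^L$, let $\alpha_1=1$, $\alpha_{b+1}=(4y_M^b-3)_+^2$, and

$$
W(y)=\sum_{b=1}^L\Big[\tfrac1{10}\Pi(y^b)+\mu F(y^b,\alpha_b)-\delta\big(\|y^b\|^2-\tfrac34\big)S(y^b)\Big].
$$

Finally, for $z\in\mathbb R^m$, set

$$
h(z)=\max_{y\in\mathcal C^L}\big\{z^\top y-\tfrac12\|y\|^2-W(y)\big\}. \tag{9}
$$

The following properties are established in the appendix.

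**Lemma 5.1.** *There are absolute constants $\mu,\delta_0\in(0,1/4)$ for which the following hold.*

(a) *The maximand in (9) is $\frac12$-strongly concave. Its maximizer $y(z)$ satisfies $\nabla h(z)=y(z)$, $0\le h(z)\le z^\top y(z)+CL$, and*

$$
\tfrac12\|y(z)-y(z')\|^2\le(z-z')^\top(y(z)-y(z')).
$$

(b) *If $\|z-y(z)\|<\delta/2000$, then $y_m(z)=1$.*

(c) *Suppose that $j$ is not a head and $z_k\le a$ for all $k\ge j$. Then $y_k(z)=0$ for $k>j$. If also $z_j<-\delta$, then $y_j(z)=0$.*

(d) *The vector $y(z)$ has at most $5L+\#\{k:z_k>a\}$ nonzero entries.*

### 5.2. A gate closed by sampling noise

Let $\chi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Define

$$
\Sigma_k(z)=\sum_{l\ge k}(z_l-a/2)_+^p,\qquad \lambda_k(z)=\chi\big((4/a)^p\,\Sigma_k(z)\big).
$$

With $\lambda=(\lambda_1,\dots,\lambda_m)$ and $t\in[0,1]$, let

$$
\Psi(z,t)=h\big(z-t\lambda(z)\big)\;\chi\Big(\frac{\Sigma_1(z)}{3^pL}\Big).
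$$

The parameter $t$ lowers the coordinates that follow the last large one. The point of the next lemma, also proved in the appendix, is that the Lipschitz constant in $t$ depends on neither $L$ nor $M$.

**Lemma 5.2.** *One has $0\le\Psi\le CL$, $\|\nabla_z\Psi\|_{p'}\le CL$, $|\partial_t\Psi|\le2$, and*

$$
\|\nabla\Psi(z,t)-\nabla\Psi(z',t')\|\le C\big(L\|z-z'\|_p+|t-t'|\big).
$$

Choose a smooth $\varrho:[0,\infty)\to[0,1]$ that vanishes on $[0,\delta]$ and satisfies

$$
0\le\varrho'\le1,\qquad|\varrho''|\le C/\delta,\qquad\varrho(r)\ge\min\{r-2\delta,1/2\}.
$$

For $U=[u_1,\dots,u_m]\in\mathbb R^{n\times m}$ and $\theta>0$, set $r(v)=\theta\|v\|$, $t(v)=\varrho(r(v))$, and

$$
\phi(v)=C_1L-\Psi\big(U^\top v,t(v)\big)\,\chi\big(r(v)/L\big),\qquad G=\sqrt{2\phi}. \tag{10}
$$

The constant $C_1$ is chosen so that $L\le\phi\le C_1L$. Put $\epsilon_0=\delta/10^4$.

**Lemma 5.3.** *There are constants $c_1\in(0,1)$ and $C_2\ge1$ such that, if*

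$$
\theta\le c_1\delta/L\qquad\text{and}\qquad\|U^\top U-I\|\le c_1\delta/L, \tag{11}
$$

*then $\|\nabla\phi(v)-\nabla\phi(v')\|\le|v-v'|_X$ for*

$$
|v|_X=C_2\big(L\|U^\top v\|_p+\theta\|v\|\big).
$$

*Moreover, every $\epsilon_0$-solution $\hat v$ satisfies $u_m^\top\hat v\ge1/2$ and $r(\hat v)\le1$.*

*Proof.* Write $\chi_r=\chi(r(v)/L)$. Then

$$
-\nabla\phi=\chi_rU\nabla_z\Psi+\chi_r\,\partial_t\Psi\,\nabla t+\Psi\,\nabla\chi_r .
$$

Here $\|U\|\le2$, and

$$
\|\nabla t\|\le\theta,\quad\|\nabla^2t\|\le C\theta^2/\delta\le C\theta,\quad\|\nabla\chi_r\|\le C\theta/L,\quad\|\nabla^2\chi_r\|\le C\theta^2/L^2 .
$$

Lemma 5.2 and the product rule give the Lipschitz bound and $\|\nabla\phi\|\le CL$, with constants independent of $c_1$.

Now let $\|\nabla f(\bar v)\|\le\epsilon_0$. Then $\|\bar v\|\le CL$, so $r(\bar v)<\delta$ if $c_1$ is small. Near $\bar v$ we thus have $\phi(v)=C_1L-\psi(U^\top v)$, where $\psi=\Psi(\cdot,0)$. For $z=U^\top\bar v$,

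$$
z-\nabla\psi(z)=U^\top\nabla f(\bar v)+(U^\top U-I)\nabla\psi(z).
$$

This vector has norm at most $3\epsilon_0$ if $c_1$ is small. It also has the form $z-\gamma y(z)+\gamma'\nabla\Sigma_1(z)$ with $\gamma\in[0,1]$ and $\gamma'\ge0$. Taking the inner product of its $b$th block with $z^b$ gives

$$
\|z^b\|^2-\|z^b\|\le3\epsilon_0\|z^b\|.
$$

Hence $\|z^b\|\le2$ for all $b$, so $\Sigma_1(z)\le2^pL$ and $\nabla\psi(z)=y(z)$. Lemma 5.1(b) yields $z_m\ge1-3\epsilon_0$. Both claims about $\hat v$ now follow from $|\hat v-\bar v|_X\le\epsilon_0$. ∎

### 5.3. Proof of Theorem 2.1(ii)

*Choice of parameters.* For a small constant $c_2$, let

$$
M=\lfloor c_2D/H\rfloor,\qquad L=\lceil8H/M\rceil,\qquad \sigma=\frac{\kappa}{2C_2},\qquad\theta=\frac\sigma{\sqrt n},\qquad K=\Big\lfloor\frac{a^2\sigma^2}{288\,\delta^2}\Big\rfloor .
$$

The constants $c_p,C_p$ are chosen after $c_2$. By (3) and $H^2\ge D$,

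$$
M\ge4,\qquad L(M-2)\ge4H,\qquad m\le9H,\qquad L\le CH^2/D,\qquad LM^2\le9c_2D .
$$

By increasing $C_p$, we can make $\sigma/(Lm^{1/p})$ exceed any given constant.

Replacing $\phi(v)$ by $\varsigma^2\phi(v/\varsigma)$, with $\varsigma=\epsilon/\epsilon_0$, preserves the Lipschitz condition and turns $\epsilon_0$-solutions into $\epsilon$-solutions. The new initial cost is at most $C\epsilon^2LM^2$, which is at most $\Delta$ for small $c_2$. Also $HK\ge c\kappa^2D^2/H$. It therefore suffices to show that $A$ adjoint runs and $HK$ forward runs do not find an $\epsilon_0$-solution of (10).

Let $u_1,\dots,u_m$ be independent $N(0,I/n)$ vectors. For $x>0$, the singular values of $U$ lie within $(\sqrt m+x)/\sqrt n$ of $1$ with probability at least $1-2e^{-x^2/2}$ [9, Theorem II.13]. Since $\delta/L=\delta_0/m$, the condition on $n$ in (3) makes (11) hold with probability at least $0.9$. When it holds, Gaussian moment bounds give

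$$
E|\xi|_X^2\le2C_2^2\big(CL^2m^{2/p}+\sigma^2\big)\le\kappa^2 .
$$

The rescaled problem then satisfies Assumption 2.1.

*A simulated oracle.* Since $G=\sqrt{2\phi}$, we may regard runs as returning values and derivatives of $\phi$. Define $\phi_j$ as in (10), but impose $y_k=0$ for $k>j$ in (9) and delete the terms $l>j$ from every $\Sigma_k$. This function is continuously differentiable. A forward run on $\phi_j$ at $(v,w)$ depends on $U$ only through $u_k^\top v$ and $u_k^\top w$ for $k\le j$.

We run the algorithm in phases. They are labeled, in increasing order, by the $L(M-2)$ indices $j$ that are neither first nor last in their block. In phase $j$ we answer with $\phi_j$. A phase ends after $K$ runs or immediately after an adjoint run. At most $A+H+1\le3H$ phases are used, so the labels are not exhausted.

Consider the event that every query point $v$ of every phase $j$ satisfies

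$$
|u_k^\top v|\le\frac{a\,r(v)}{8L}\quad(k>j),\qquad |u_j^\top v|\le\frac{a\,r(v)}{6\delta}, \tag{12}
$$

and that the output satisfies the first inequality for $k=m$.

For $k>j$, the vector $u_k$ is independent of the queries of phase $j$. Likewise $u_m$ is independent of the simulated output. Each inequality of the first kind therefore fails with probability at most $2\exp(-a^2\sigma^2/(128L^2))$.

For the second kind, condition on the algorithm's random seed and on $u_1,\dots,u_{j-1}$. The queries of phase $j$ consist of at most $2K$ vectors, each determined by the inner products of $u_j$ with the preceding ones. Orthonormalizing them successively shows that the squared norm of the projection of $u_j$ onto their span is stochastically dominated by $Z/n$, where $Z$ is chi-squared with $2K$ degrees of freedom. Now

$$
\Pr(Z>8K)\le e^{-2K}Ee^{Z/4}\le e^{-K},\qquad \sqrt{8K/n}\le \frac{a\theta}{6\delta}.
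$$

Thus the second inequality fails somewhere in phase $j$ with probability at most $e^{-K}$.

Put $x=\sigma/L$. Then $m\le x^p$ and $cx^2\le K\le Cx^2m^2$. The event fails with probability at most

$$
2m(mK+1)e^{-a^2x^2/128}+me^{-K}\le Cx^{2+4p}e^{-cx^2},
$$

which is below $0.1$ for large $C_p$.

*The simulated answers are correct.* Suppose that (12) holds at a query $v$ of phase $j$. Write $z=U^\top v$, $r=r(v)$, and $t=t(v)$. If $r\ge2L$, both $\phi$ and $\phi_j$ have value $C_1L$ and zero gradient at $v$.

Otherwise $z_k<a/4$ for $k>j$. The deleted terms of the $\Sigma_k$ then vanish near $z$, and $\lambda_{j+1}(z)=1$. Let $\tilde z=z-t\lambda(z)\le z$. There are two cases.

- If $r<6\delta$, then $\tilde z_j\le a$ by (12), and Lemma 5.1(c) applies at the index $j$.
- If $r\ge6\delta$, then $\tilde z_{j+1}\le\min\{r/8,a/4\}-\min\{r-2\delta,1/2\}<-\delta$, and both parts of Lemma 5.1(c) apply at the index $j+1$.

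In either case $y_k(\tilde z)=0$ for all $k>j$. The restricted and unrestricted maximizers in (9) therefore coincide, and $\phi$ and $\phi_j$ have the same value and gradient at $v$.

By induction on the queries, with probability at least $0.8$, (11) holds, the true execution equals the simulated one, and $|u_m^\top\hat v|\le a\,r(\hat v)/(8L)$. By Lemma 5.3, such an output is not an $\epsilon_0$-solution. Averaging over $U$ gives a fixed admissible problem on which the algorithm fails with probability at least $0.8$. ∎

## 6. Conclusions

Under Assumption 2.1, small ensembles approximate a nearly stationary point of the nonlinear assimilation problem at a cost independent of the dimension. They cannot do so in general while decreasing the cost function, but they can track a sequence that makes progress on it. In the range (3), the tradeoff between forward and adjoint runs is optimal up to constants, so no use of Kalman gains or adaptive ensembles improves its worst-case order.

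The results also say how large an ensemble must be to stand in for the adjoint. For $A=0$, the largest size in (8) has order $\kappa^2\sqrt\Delta/((1+\nu)\epsilon)$. Algorithm 3.1 then takes $O((1+\nu)\Delta/\epsilon^2)$ iterations, as exact gradient descent does. The hard problems for $A=0$ have $\nu$ bounded by a constant. Hence, for such $\nu$ and under (3), an ensemble of order $\kappa^2\sqrt\Delta/\epsilon$ is both necessary and sufficient to match that iteration count.

Some limitations remain. The output is close to a nearly stationary point in observables, while its own Euclidean gradient may be large. The constant $\kappa$ grows with the precision of the observations and can grow rapidly with the window length. The lower bound uses the fact that the seminorm is unknown, and it does not cover parameters outside (3). We have not optimized the numerical constants or tested the method on realistic models.

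## Appendix

*Proof of Lemma* 4.1. We may assume $\kappa_*>0$. We first show that a standard Brownian motion $\mathcal W$ in $\mathbb R^n$ and a stopping time $S$ satisfy

$$
E\sup_{s\le S}|\mathcal W_s|_*^2\le64\,\kappa_*^2\,ES. \tag{13}
$$

We use the good-lambda argument of [5]. By truncation and monotone convergence we may take $S$ bounded. Let $Z=\sup_{s\le S}|\mathcal W_s|_*$. Doob's inequality shows that $|\mathcal W|_*$ reaches $x$ within time $x^2/(8\kappa_*^2)$ with probability at most $1/8$. Restarting at the first time it reaches $x$ gives

$$
\Pr(Z>2x)\le\tfrac18\Pr(Z\ge x)+\Pr(8\kappa_*^2S>x^2).
$$

Integration against $2x\,dx$ yields $\frac14EZ^2\le\frac18EZ^2+8\kappa_*^2ES$, which is (13).

Let $e_l=c_l/\|c_l\|$, or a fixed unit vector if $c_l=0$, and let $\alpha_l=e_l^\top\xi_l$. Take auxiliary independent standard normal variables $\alpha_l'$, and put $\xi_l'=\xi_l+(\alpha_l'-\alpha_l)e_l$. This is a standard Gaussian vector, independent of the past and of $(c_l,\alpha_l)$. Moreover,

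$$
\xi_l\xi_l^\top c_l=\alpha_l\|c_l\|\,\xi_l'+(\alpha_l^2-\alpha_l\alpha_l')c_l .
$$

The first terms can be realized as successive increments of $\mathcal W$ over intervals of length $\alpha_l^2\|c_l\|^2$, each length being chosen before the increment is drawn. Their sum thus has the law of $\mathcal W_S$ for a stopping time with $ES=\sum_lE\|c_l\|^2$.

The scalar $\alpha_l^2-\alpha_l\alpha_l'$ is independent of the past and of $c_l$, with mean $1$ and second moment $4$. After subtracting $E(c_l\mid\mathcal F_{l-1})$, the second terms are martingale differences. Their sum has Euclidean second moment at most $4\sum_lE\|c_l\|^2$. By (13), (2), and the triangle inequality, the lemma holds with constant $(8+2)^2$. ∎

*Proof of Lemma* 5.1. All constants here are absolute. We take $\mu$ small, put $\omega=\mu^2/100$, and then take $\delta_0$ small compared with $\omega$. Within a block,

$$
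\partial_i\Pi=\max\{s,\mu\}-y_{i-1}-y_i-y_{i+1}\ge0,\qquad
\partial_iF=2\ell y_i-\tfrac\alpha2(1-\rho)\mathbf 1_{i=1},
$$

where $\ell=\frac14-2\rho+\frac\alpha2y_1$. The dependence of $W$ on block $b$ through $\alpha_{b+1}$ will be called the *coupling*. It adds to the derivative in $y_M^b$ a term in $[-4\mu y^b_M,0]$, which vanishes unless $y_M^b>3/4$. On $\mathcal C$, the gradient and Hessian of $\delta(\rho-\frac34)S$ have norm at most $C\delta_0$.

(a) The function $\Pi+\frac32\rho$ is convex, since the integral is convex in $s$ and $\rho-\sum_iy_iy_{i+1}$ is positive semidefinite. The other terms of $W$ couple only neighboring blocks, and their gradient is $C(\mu+\delta_0)$-Lipschitz. Thus $\frac12\|y\|^2+W$ is $\frac12$-strongly convex. The formula for $\nabla h$ and the displayed inequality are standard consequences. The bounds on $h$ follow from $W(0)=0$ and from $W\ge-CL$, which holds because $\Pi\ge0$.

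We will use the optimality condition at $y=y(z)$:

$$
\nabla W(y)^\top d\ge(z-y)^\top d \tag{14}
$$

for every $d$ in the tangent cone. Within a block, this cone is given by $d_i\ge0$ where $y_i=0$, together with $y^\top d\le0$ if $\rho=1$.

(b) Let $e_i$ be the coordinate vectors of $\mathbb R^M$, and suppose that some block of $y(z)$ differs from $e_M$. Consider the first such block, call it $y$, and vary only this block. It has $\alpha=1$. By (14), every unit tangent direction has slope greater than $-\delta/2000$. If $W_0$ denotes $W$ without its $\delta$-terms, it follows that

$$
\partial_iW_0\le\omega\ \text{ if }y_i>0,\qquad \partial_iW_0\ge-\omega\ \text{ for all }i\text{ if }\rho<1. \tag{15}
$$

Suppose first that $\rho\le1/16$, so that $\ell\in[1/8,3/8]$. For $i\ge2$ in the support, (15) gives $\partial_i\Pi\le10\omega$ and $y_i\le4\omega/\mu$. If the support contains some $i\ge3$, then $s\le10\omega+12\omega/\mu\le\mu$. Otherwise $s=y_1+y_2$. In both cases $\partial_1\Pi\le\mu$. Since $\partial_1F\le-9/32$, we get $\partial_1W_0<-\mu/8$, contrary to (15).

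Hence $\rho>1/16$ and $s>1/4>\mu$. For $i$ in the support, (15) shows that the mass outside $\{i-1,i,i+1\}$ is at most $C\mu<s/3$. Any two such windows intersect. The support therefore consists of at most three consecutive indices, and if there are three, the middle entry is the largest.

For $i<M$ equal to the first support index, consider the *forward rotation* $d=y_ie_{i+1}-y_{i+1}e_i$. It is tangent and orthogonal to $y$, and $\|d\|^2\ge\rho/2>1/32$. Since $\partial_{i+1}\Pi=0$, one has $\nabla\Pi^\top d\le0$. Direct differentiation gives

$$
\nabla S^\top d=\tfrac12\|d\|^4+2y_iy_{i+1}(1-2y_iy_{i+1})+\tfrac12y_iy_{i+2}(3y_{i+1}^2-y_{i+2}^2)\ge\tfrac12\|d\|^4 .
$$

For $k\ge2$ equal to the last support index, the *backward rotation* $d=y_ke_{k-1}-y_{k-1}e_k$ has the same properties, except that $\nabla S^\top d\le-\frac12\|d\|^4$. Indeed, reversing the indices maps $S$ to $(M+1)\rho-S$. Four cases remain.

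- *$\rho=1$.* Since $y\ne e_M$, the forward rotation exists. Along it $F$ has zero derivative, and the coupling has nonpositive derivative because $d_M\ge0$. The slope of $W$ is at most $-\delta\|d\|^3/8<-\delta/2000$.
- *$1/2\le\rho<1$.* Then $\ell\le-1/4$. The largest entry has $y_i\ge2/5$ and $\partial_i\Pi=0$, so $\partial_iW_0\le-\mu/5$.
- *$\rho<1/2$ and the support is not $\{1\}$.* The coupling vanishes. Along the backward rotation $F$ has nonpositive derivative because $d_1\ge0$. As $\rho-\frac34<-\frac14$, the slope of $W$ is again less than $-\delta/2000$.
- *$\rho<1/2$ and $y=y_1e_1$.* Then $\partial_1\Pi=0$ and $\partial_1F=-\frac12+\frac12y_1+\frac32y_1^2-4y_1^3<-\frac1{10}$, since $\frac32x^2-4x^3\le\frac1{32}$ for $x\ge0$.

Each case contradicts (14) or (15). All blocks therefore equal $e_M$.

(c) Let $k$ be the $i$th index of a block, and suppose that $y_k(z)>0$. Suppose also that either $i\ge2$ or the block has $\alpha=0$. Apply (14) in the direction that decreases this coordinate. In the notation of that block, the derivative formulas give

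$$
z_k\ge\big(\tfrac9{10}-C\mu-C\delta_0\big)y_i+\tfrac1{10}\big(\max\{s,\mu\}-y_{i-1}-y_{i+1}\big)-\delta .
$$

In particular, $z_k\ge-\delta$. If $z_k\le a$, then $\delta\le a$ implies

$$
y_i\le4a,\qquad y_{i-1}+y_{i+1}\ge\tfrac12\max\{s,\mu\}\ge20a. \tag{16}
$$

Under the hypotheses of (c), induction on $k\ge j$ shows that $y_k(z)\le4a$. Indeed, a head $k>j$ has $\alpha=0$ because $y_{k-1}(z)\le4a<3/4$. For $k>j$ the two neighbors then sum to at most $8a$, so (16) forces $y_k(z)=0$. The last assertion follows from the bound $z_j\ge-\delta$, valid when $y_j(z)>0$.

(d) In a block, $\sum_i(y_{i-1}+y_{i+1})\le2s$. By (16), at most four nonhead indices of the block have $y_k(z)>0$ and $z_k\le a$. Counting the heads as well gives the bound. ∎

*Proof of Lemma* 5.2. Let $\gamma>0$. By Hölder's inequality and scaling, the gradient of $z\mapsto\chi(\gamma\Sigma_k(z))$ is bounded in $\ell_{p'}$ by $C\gamma^{1/p}$. It is also Lipschitz from $\ell_p$ to $\ell_{p'}$ with constant $C\gamma^{2/p}$. Both bounds are at most $C$ for each $\lambda_k$ and for the cutoff factor of $\Psi$.

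Since the domain of $\Psi$ is convex, it suffices to prove the Lipschitz bound locally, with uniform constants. We may restrict to the open set $\{\Sigma_1<3^{p+1}L\}$, because $\Psi$ vanishes near every other point. On this set at most $CL$ entries of $z$ exceed $a$. Write

$$
\tilde h(z,t)=h(z-t\lambda(z)),\qquad y=y(z-t\lambda(z)).
$$

By Lemma 5.1(d), $y$ has at most $CL$ nonzero entries, all in $[0,1]$. Using $z_k\le2+(z_k-a/2)_+^p$ and Lemma 5.1(a), we obtain $\|y\|_1\le CL$ and $0\le\tilde h\le CL$.

Fix a point, and let $j-1$ be the last index with $z_k\ge a$, taking $j=1$ if there is none. In a neighborhood, $\lambda_k=0$ for $k<j$ and $z_k<a$ for $k\ge j$. The indices $j$ and $j+1$ are not both heads, so Lemma 5.1(c) gives $y_k=0$ for $k>j+1$. Ignoring indices above $m$, we have throughout this neighborhood

$$
\nabla_z\tilde h=y-t\sum_{k=j}^{j+1}y_k\nabla\lambda_k,\qquad\partial_t\tilde h=-\sum_{k=j}^{j+1}y_k\lambda_k .
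$$

Thus $\|\nabla_z\tilde h\|_{p'}\le CL$ and $|\partial_t\tilde h|\le2$.

Take two points of the neighborhood, with maximizers $y$ and $y'$. The union of their supports has at most $CL$ indices, and at most two of these are shifted by $t\lambda$. The inequality in Lemma 5.1(a) therefore gives

$$
\|y-y'\|\le C\big(\sqrt L\,\|z-z'\|_p+|t-t'|\big).
$$

The same bound follows for the variation of $\nabla\tilde h$. Multiplying by the cutoff factor, and using the product rule and $\|\cdot\|\le\|\cdot\|_{p'}$, completes the proof. ∎
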